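# Limits of Semidefinite Control of Singular Values of Wide 2D Convolutional Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest singular value of a periodic convolutional layer can be constrained exactly, at the price of one matrix inequality per frequency. In one spatial dimension, a single semidefinite constraint of fixed size covers all frequencies. We prove that this fails in two or more dimensions, even approximately. For filters of size at least $3\times3$ and at least 64 input and output channels, every semidefinite program that describes the 1-Lipschitz kernels up to a factor $1+\varepsilon$ has size $\Omega(\varepsilon^{-1/130})$, however many auxiliary variables it uses. The optimal size is therefore polynomial in $1/\varepsilon$, although for a fixed kernel shape one can optimize over the same set in time polynomial in $\log(1/\varepsilon)$. For such layers, an exact description on $n\times n$ images has size $\Omega(n^{1/65})$. The result gives a quantitative form of Scheiderer's disproof of the Helton–Nie conjecture.

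## 1 Introduction

Guarantees on the robustness and generalization of convolutional neural networks are usually stated in terms of the spectral norms of their layers. To use such a guarantee, one has to keep each kernel inside the set of 1-Lipschitz kernels, preferably without discarding part of that set.

For periodic convolutions, the Fourier transform describes this set exactly (Sedghi et al., 2019). On an $n\times n$ image, the description consists of $n^2$ norm constraints on matrices of size $c_{\rm out}\times c_{\rm in}$. Senderovich et al. (2022) shrank these matrices by a tensor-train (TT) decomposition and extended the formula to strides. The number of constraints, however, still grows polynomially with the image size.

There are reasons to hope that this factor can be removed too. The set is convex, and its dimension does not depend on $n$. For one-dimensional signals, the Fejér–Riesz theorem replaces all frequencies by one small semidefinite program (SDP). Auxiliary variables can also save exponentially: approximating a disc within $\varepsilon$ takes about $\varepsilon^{-1/2}$ linear inequalities without them and only $O(\log(1/\varepsilon))$ with them (Ben-Tal and Nemirovski, 2001).

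We show that no SDP achieves such a saving for wide convolutions of images. Our contributions are the following.

1. For layers with at least two spatial dimensions, filter size at least 3, and at least 64 input and output channels, we prove that every SDP approximating the 1-Lipschitz kernels within $1+\varepsilon$ has size $\Omega(\varepsilon^{-1/130})$. No symmetry or other structure of the SDP is assumed.
2. For the same layers, we deduce that an exact SDP description on images of side $n$ has size $\Omega(n^{1/65})$, with periodic or zero padding. The approximation bound also survives TT compression to ranks 64.
3. We obtain the same bound $\Omega(\varepsilon^{-1/130})$ for the separable states on $\mathbb C^3\otimes\mathbb C^{32}$. To our knowledge, no fixed convex semialgebraic set was previously known to require semidefinite approximations of size polynomial in $1/\varepsilon$.

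Sec. 2 reviews earlier work, Sec. 3 states the main theorems and explains the argument, Sec. 4 gives applications, and Sec. 5 discusses limitations. Complete proofs are in the Appendix.

## 2 Related Work

### 2.1 Constraining Singular Values of Convolutions

Sedghi et al. (2019) and Senderovich et al. (2022) clip singular values frequency by frequency and then truncate the kernel. Ebrahimpour Boroojeny et al. (2024) showed that a prescribed spectrum need not be realizable by a convolution. Coarser frequency grids give approximate bounds whose cost is polynomial in the inverse accuracy (Pfister and Bresler, 2019; Delattre et al., 2024).

Other methods avoid frequencies altogether. Singla and Feizi (2021) bound the layer by norms of reshaped kernels. Gramlich et al. (2023) and Pauli et al. (2024) use linear matrix inequalities for two-dimensional state-space models. These are sufficient conditions whose size does not depend on the image. Our theorem shows that, for wide layers, every semidefinite condition of this kind must reject some 1-Lipschitz kernels.

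### 2.2 Size of Semidefinite Descriptions

Small descriptions of convex sets correspond to small factorizations of their slack functions (Yannakakis, 1991; Gouveia et al., 2013). Fawzi et al. (2016) constructed descriptions of logarithmic size for nonnegativity of a trigonometric polynomial of fixed degree on a one-dimensional grid. Strong lower bounds are known for families of sets of growing dimension (Lee et al., 2015; Harrow et al., 2019).

The closest results concern fixed sets. Scheiderer (2018) disproved the Helton–Nie conjecture by finding convex semialgebraic sets with no exact semidefinite description. Fawzi (2021) proved that sets of separable states have none, outside the smallest dimensions. These theorems give no rate of approximation and leave open descriptions of size polylogarithmic in $1/\varepsilon$. The rate is the new part of our work.

### 2.3 Origins of the Techniques

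From Scheiderer and Fawzi we take the idea of differentiating a factorization at a generic point. We make it quantitative using the classical smoothing of random projections (see Peres and Schlag, 2000). Our rescaling lemma is the determinant argument of Kiefer and Wolfowitz (1960); Briët et al. (2015) rescale semidefinite factorizations for a similar purpose. Our test polynomial is nonnegative without being a sum of squares, like that of Choi (1975). Its shape was suggested by Parimala's (1978) positive definite forms with constant determinant.

## 3 Method-independent Lower Bound

Sec. 3.1 defines the set of kernels and the class of methods, Sec. 3.2 states the main result, and Sec. 3.3 states the factorization bound behind it.

### 3.1 Convolutional Layers and Semidefinite Descriptions

We regard a kernel tensor $\mathcal K$ with $d$ spatial dimensions and filter size $k$ as a collection of matrices $K_a\in\mathbb R^{c_{\rm out}\times c_{\rm in}}$, $a\in\{0,\dots,k-1\}^d$. Put
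$$\widehat K(\omega)=\sum_aK_ae^{ia\cdot\omega},\qquad \|\mathcal K\|=\max_{\omega\in\mathbb R^d}\|\widehat K(\omega)\|_2,\qquad \mathcal B=\{\mathcal K:\|\mathcal K\|\le1\}.$$
The singular values of the periodic layer on an image of side $n$ are those of $\widehat K(\omega)$ on the grid $(2\pi/n)\{0,\dots,n-1\}^d$ (Sedghi et al., 2019). Thus $\mathcal B$ consists of the kernels that are 1-Lipschitz for every image size.

A set $\mathcal S$ has a *semidefinite description of size $m$* if
$$\mathcal S=\{\mathcal K:\ \text{there is }u\text{ with }(\mathcal K,u)\in\mathcal E\text{ and }M(\mathcal K,u)\succeq0\},$$
where $\mathcal E$ is an affine subspace and $M$ is an affine map into real symmetric $m\times m$ matrices. The number of auxiliary variables $u$ and the real coefficients are unrestricted. Several inequalities can be merged into one block-diagonal inequality, and their sizes add.

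Let $m(\varepsilon)$ be the smallest size of a description of a set $\mathcal S$ with
$$\mathcal B\subseteq\mathcal S\subseteq(1+\varepsilon)\mathcal B.\tag{1}$$
After rescaling, (1) says that the SDP accepts only 1-Lipschitz kernels and accepts every kernel of norm at most $1/(1+\varepsilon)$.

### 3.2 Cost of Approximate Control

For $d=1$, the set $\mathcal B$ has an exact description (Sec. A.2). A second spatial dimension changes the answer.

**Theorem 1.** *Let $d\ge2$, $k\ge3$ and $c_{\rm in},c_{\rm out}\ge64$. For $0<\varepsilon\le1$,*
$$c\,\varepsilon^{-1/130}\le m(\varepsilon)\le C\,\varepsilon^{-(d-1)/2},$$
*where $c>0$ is absolute and $C$ depends only on the kernel shape. In particular, $\mathcal B$ has no exact semidefinite description. For $d\ge2$, $k=2$, $c_{\rm in}\ge64$ and $c_{\rm out}\ge256$, the same holds with $1/260$ in place of $1/130$.*

*Proof.* Deferred to Sec. A.2. ∎

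The upper bound is standard. The lower bound does not come from computational hardness. For a fixed shape, $\mathcal B$ is a fixed semialgebraic set defined over $\mathbb Q$, so membership can be tested in polynomial time. The ellipsoid method then optimizes linear functions over $\mathcal B$ to $b$ bits in time polynomial in $b$ and the input length (Grötschel et al., 1988). By Theorem 1, an SDP description accurate to $b$ bits has size $2^{\Omega(b)}$.

### 3.3 Factorizations of Matrix Polynomials

Write $\langle A,B\rangle=\operatorname{tr}(AB)$, and $F[y]=y^*Fy$ for a Hermitian matrix $F$. We first recall the link between descriptions and factorizations.

**Lemma 1** (Gouveia et al., 2013). *Suppose a nonempty set $\mathcal S$ has a description of size $m$. Then there are real positive semidefinite matrices $A_{\mathcal K}$ and $B_\ell$ of size $m+1$ with $\ell(\mathcal K)=\langle A_{\mathcal K},B_\ell\rangle$, for all $\mathcal K\in\mathcal S$ and all affine functions $\ell$ that are nonnegative on $\mathcal S$.*

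*Proof.* Deferred to Sec. A.1. ∎

Let $\mathcal F_r$ be the set of polynomials
$$F(p)=\sum_{i+j\le2}F_{ij}x_1^ix_2^j,\qquad p=(x_1,x_2),$$
with Hermitian $r\times r$ coefficients, such that $\sum\|F_{ij}\|_2\le1$ and $F(p)\succeq0$ for all $p\in\mathbb R^2$. An *$\varepsilon$-factorization of size $m$* consists of real positive semidefinite $m\times m$ matrices $A_F$ and $B_{p,y}$ with
$$\big|\langle A_F,B_{p,y}\rangle-F(p)[y]\big|\le\varepsilon\tag{2}$$
for all $F\in\mathcal F_{32}$, $p\in[0,1]^2$ and $y\in\mathbb C^{32}$ with $|y|\le1$.

**Theorem 2.** *Every $\varepsilon$-factorization of size $m$ satisfies $\varepsilon\ge c\,m^{-130}$, where $c>0$ is absolute.*

*Proof.* Deferred to Sec. B. ∎

The difficulty is that $B_{p,y}$ may oscillate at every scale. The proof deals with $y$ and $p$ separately.

The variable $y$ has many dimensions. Averaging over random 28-dimensional slices makes the factorization smooth enough to differentiate, which produces a new factorization that is linear in $y$.

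The variable $p$ has only two dimensions, and averaging over lines gains only half a derivative. To make this suffice, we use a polynomial that varies rapidly across a line, but whose value on one particular vector is identically 1. The corresponding part of the factorization is bounded, so half a derivative transfers information about it between two nearby parallel lines. The outcome is that $224m^2$ well-separated bump functions lie close to a space of dimension $2m^2$, which is impossible.

## 4 Applications of the Lower Bound

### 4.1 Finite Images, Compressed Layers and Strides

Let $\mathcal B_n$ be the set of kernels whose layer is 1-Lipschitz on images of side $n$. We allow either periodic padding or size-preserving zero padding. In the periodic case, $\mathcal B_n$ is the target set of singular value clipping.

**Corollary 1.** *Let $d\ge2$, $k\ge3$ and $c_{\rm in},c_{\rm out}\ge64$.*

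1. *For a fixed shape, every semidefinite description of $\mathcal B_n$ has size $\Omega(n^{1/65})$.*
2. *The lower bound of Theorem 1 holds for every $\mathcal S\subseteq(1+\varepsilon)\mathcal B$ that contains the kernels of $\mathcal B$ whose TT ranks, in the format of Senderovich et al. (2022), are at most 64.*
3. *The lower bound of Theorem 1 holds for periodic layers of stride $s$ if $k\ge2s+1$, with $\mathcal B$ defined using all image sides divisible by $s$.*

*Proof.* Deferred to Sec. A.3. ∎

Compression to these ranks therefore reduces the dependence on the number of channels but cannot remove the polynomial dependence on accuracy.

### 4.2 Separable States

Let $\mathrm{Sep}$ be the convex hull of the matrices $xx^*\otimes yy^*$ over unit vectors $x\in\mathbb C^3$ and $y\in\mathbb C^{32}$.

**Corollary 2.** *If a set of Hermitian matrices contains $\mathrm{Sep}$ and lies within trace-norm distance $\varepsilon$ of it, then every semidefinite description of this set has size $\Omega(\varepsilon^{-1/130})$.*

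*Proof.* Deferred to Sec. A.3. ∎

## 5 Conclusion

For wide convolutional layers in two or more dimensions, semidefinite control of the largest singular value requires size polynomial in the inverse accuracy. Frequency sampling is thus optimal among SDP descriptions up to the value of the exponent.

The result has several limitations. The exponent $1/130$ is small and the constants are not optimized, so the bound is asymptotic and gives no useful numerical estimate at common image sizes. The true exponent for $d=2$ and $k\ge3$ lies between $1/130$ and $1/2$. Layers with few channels are not covered. Finally, the theorem concerns a single SDP that describes the whole set, and it does not restrict adaptive algorithms or nonconvex parametrizations.

## References

- A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.
- J. Briët, D. Dadush, S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.*, 2015.
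- M.-D. Choi. Positive semidefinite biquadratic forms. *Linear Algebra Appl.*, 1975.
- B. Delattre, Q. Barthélemy, A. Allauzen. Spectral norm of convolutional layers with circular and zero paddings. arXiv:2402.00240, 2024.
- B. Dumitrescu. *Positive Trigonometric Polynomials and Signal Processing Applications.* Springer, 2007.
- A. Ebrahimpour Boroojeny, M. Telgarsky, H. Sundaram. Spectrum extraction and clipping for implicitly linear layers. arXiv:2402.16017, 2024.
- H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension 3×2. *Comm. Math. Phys.*, 2021.
- H. Fawzi, J. Saunderson, P. Parrilo. Sparse sums of squares on finite abelian groups and improved semidefinite lifts. *Math. Program.*, 2016.
- J. Gouveia, P. Parrilo, R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 2013.
- D. Gramlich, P. Pauli, C. Scherer, F. Allgöwer, C. Ebenbauer. Convolutional neural networks as 2-D systems. Preprint, 2023.
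- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
- A. Harrow, A. Natarajan, X. Wu. Limitations of semidefinite programs for separable states and entangled games. *Comm. Math. Phys.*, 2019.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- J. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.
- S. Parimala. Failure of a quadratic analogue of Serre's conjecture. *Amer. J. Math.*, 1978.
- P. Pauli, R. Wang, I. Manchester, F. Allgöwer. LipKernel: Lipschitz-bounded convolutional neural networks via dissipative layers. arXiv:2410.22258, 2024.
- Y. Peres, W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.*, 2000.
- L. Pfister, Y. Bresler. Bounding multivariate trigonometric polynomials. *IEEE Trans. Signal Process.*, 2019.
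- C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2018.
- H. Sedghi, V. Gupta, P. Long. The singular values of convolutional layers. *ICLR*, 2019.
- A. Senderovich, E. Bulatova, A. Obukhov, M. Rakhuba. Towards practical control of singular values of convolutional layers. *NeurIPS*, 2022.
- S. Singla, S. Feizi. Fantastic four: Differentiable and efficient bounds on singular values of convolution layers. *ICLR*, 2021.
- M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.

# Appendix

## A From Convolutional Layers to Factorizations

### A.1 Proof of Lemma 1

Replace $\mathcal E$ by the affine hull of the feasible pairs $(\mathcal K,u)$, and choose a relative interior point $\zeta$ of the feasible set. Every feasible point occurs with positive weight in a convex combination equal to $\zeta$. Hence $M$ annihilates $\ker M(\zeta)$ at all feasible points, and therefore throughout $\mathcal E$.

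After restricting $M$ to the orthogonal complement of this kernel, the system is strictly feasible. SDP duality then gives $\ell(\mathcal K)=\langle M(\mathcal K,u),B\rangle+\beta$ on $\mathcal E$, with $B\succeq0$ and $\beta\ge0$. Choose a feasible $u$ for each $\mathcal K\in\mathcal S$, put $A_{\mathcal K}=M(\mathcal K,u)\oplus1$ and $B_\ell=B\oplus\beta$, and pad with zeros. ∎

### A.2 Proof of Theorem 1

**Complex kernels.** A complex kernel $(C_a)$ gives a real kernel with twice as many channels:
$$K_a=\begin{pmatrix}\operatorname{Re}C_a&-\operatorname{Im}C_a\\ \operatorname{Im}C_a&\operatorname{Re}C_a\end{pmatrix}.$$
The isometry $Jy=(y,-iy)/\sqrt2$ satisfies $\widehat K(\omega)J=J\widehat C(\omega)$. Moreover, $\widehat K(\omega)$ is unitarily equivalent to $\widehat C(\omega)\oplus\overline{\widehat C(-\omega)}$, so the two kernels have the same norm. Below, kernels and vectors are padded with zeros to the required shape, and $\omega_j=0$ for $j>2$.

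**Lower bound for $k\ge3$.** For $F\in\mathcal F_{32}$, put
$$H_F(\omega)=\cos^2\tfrac{\omega_1}2\,\cos^2\tfrac{\omega_2}2\;F\big(\tan\tfrac{\omega_1}2,\tan\tfrac{\omega_2}2\big).$$
This is a trigonometric polynomial with frequencies in $\{-1,0,1\}^2$, and $0\preceq H_F\preceq I$. Hence $e^{i(\omega_1+\omega_2)}(I-H_F(\omega))$ defines a complex $3\times3$ kernel of norm at most 1. Let $\mathcal K_F\in\mathcal B$ be its real form, which uses 64 input and output channels.

Given $p$ and $y$, put $\omega_j=2\arctan x_j$ for $j=1,2$, and
$$\ell_{p,y}(\mathcal K)=(1+\varepsilon)|y|^2-\operatorname{Re}\big(e^{-i(\omega_1+\omega_2)}(Jy)^*\widehat K(\omega)Jy\big).$$
This function is nonnegative on $(1+\varepsilon)\mathcal B$, and $\ell_{p,y}(\mathcal K_F)=H_F(\omega)[y]+\varepsilon|y|^2$. Multiply it by $(1+x_1^2)(1+x_2^2)\le4$. Lemma 1 turns a description of size $m$ satisfying (1) into a $4\varepsilon$-factorization of size $m+1$, and Theorem 2 gives the bound.

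**Lower bound for $k=2$.** Consider the isometry
$$V(\omega)=\tfrac12(1,e^{i\omega_1},e^{i\omega_2},e^{i(\omega_1+\omega_2)})^\top\otimes I_{32}.$$
Each frequency of $H_F$ is a difference of two elements of $\{0,1\}^2$. Distributing each coefficient equally among such pairs gives $H_F=V^*\Theta_FV$, with a constant Hermitian matrix $\Theta_F$ of norm at most 16.

Put $\tau=\sqrt\varepsilon$. Since $H_F\succeq0$, we have $V^*(I-\tau\Theta_F)^2V\preceq(1+256\tau^2)I$. So the symbol $(I-\tau\Theta_F)V/(1+256\tau^2)$ has norm at most 1. Its real form has 64 input and 256 output channels.

The function $(1+\varepsilon)|y|^2-\operatorname{Re}\big((JV(\omega)y)^*\widehat K(\omega)Jy\big)$ is nonnegative on $(1+\varepsilon)\mathcal B$, and its value on this kernel is $\tau H_F(\omega)[y]+O(\varepsilon)$. Dividing by $\tau$ and proceeding as above gives an $O(\sqrt\varepsilon)$-factorization.

**Upper bound.** In one variable, suppose $\|\widehat K\|_2$ attains its maximum $\mu$ at $\omega_0$, and choose unit vectors with $u^*\widehat K(\omega_0)v=\mu$. The function
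$$g(\omega)=\operatorname{Re}\big(e^{-i(k-1)(\omega-\omega_0)/2}u^*\widehat K(\omega)v\big)$$
has $g(\omega_0)=\mu$ and $g'(\omega_0)=0$, and Bernstein's inequality gives $|g''|\le k^2\mu/4$. Some grid point lies within $\pi/n$ of $\omega_0$. Applying this in each variable gives, for $n\ge2k$,
$$\max_{\omega\in\text{grid}}\|\widehat K(\omega)\|_2\ge\Big(1-\frac{\pi^2k^2}{8n^2}\Big)^d\|\mathcal K\|.\tag{3}$$

Now impose $\left(\begin{smallmatrix}I&\widehat K\\ \widehat K^*&I\end{smallmatrix}\right)\succeq0$ for all real $\omega_1$ and all grid values of the other variables. By the matrix Fejér–Riesz theorem, a Hermitian $r\times r$ trigonometric polynomial of degree at most $k-1$ in one variable is positive semidefinite exactly when it has a positive semidefinite Gram matrix of size $kr$ (see Dumitrescu, 2007). We obtain a real description of size $2k(c_{\rm in}+c_{\rm out})n^{d-1}$. It is exact for $d=1$, and by (3) it satisfies (1) for some $n=O(\varepsilon^{-1/2})$. ∎

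### A.3 Proofs of the Corollaries

**Corollary 1.** For the first claim, it suffices to show that $\mathcal B\subseteq\mathcal B_n\subseteq(1+O(n^{-2}))\mathcal B$. For periodic padding, this follows from (3).

A zero-padded layer is a compression of the convolution on $\mathbb Z^d$, so its norm is at most $\|\mathcal K\|$. For the converse, let $\chi(j)$ be proportional to $\prod_i\sin(\pi j_i/(n+1))$ on $\{1,\dots,n\}^d$ and zero elsewhere, with $\|\chi\|=1$. For each fixed shift $a$,
$$\sum_j\chi(j)\chi(j+a)=1-\tfrac12\|\chi(\cdot+a)-\chi\|^2=1-O(n^{-2}).$$
Test the layer on $\chi(j)e^{i\omega\cdot j}v$ and $\chi(j)e^{i\omega\cdot j}u$, for unit vectors $u,v$. Since $\|K_a\|_2\le\|\mathcal K\|$, its norm is at least $|u^*\widehat K(\omega)v|-O(n^{-2})\|\mathcal K\|$, as required.

The second claim holds because the proof of Theorem 1 needs only the kernels $\mathcal K_F$ to lie in $\mathcal S$, and these are supported on 64 input and output channels.

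For the third claim, intersect the description with the subspace of kernels supported on $\{0,s,2s\}^d$. Such a kernel acts on the subsampled image as a stride-one kernel of filter size 3. The intersection therefore satisfies (1) for $k=3$. ∎

**Corollary 2.** Write $F(p)=\sum_{i,j=0}^2x_ix_jW_{ij}$ with $x_0=1$ and $W_{ij}=W_{ji}$ Hermitian. The block matrix $W_F=(W_{ij})$ has norm at most 1. For each $y$, the real symmetric matrix $(W_{ij}[y])$ is positive semidefinite, because $F\succeq0$ on $\mathbb R^2$. Thus $\operatorname{tr}(W_F\rho)\ge0$ on $\mathrm{Sep}$, and $\operatorname{tr}(W_F\rho)+\varepsilon\ge0$ on the approximating set.

Apply Lemma 1 to these functions and to the normalized product states of $(1,x_1,x_2)$ and $y$. Undoing the normalization gives a $3\varepsilon$-factorization, and Theorem 2 applies. ∎

## B Proof of Theorem 2

Factorizations can be padded with zeros. It therefore suffices to show that no $m^{-130}$-factorization of size $m$ exists when $m$ is sufficiently large. All constants in $O(\cdot)$ below are absolute, and $X^+$ denotes the pseudoinverse.

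### B.1 Auxiliary Estimates

**Lemma 2.** *Let $\mathcal G$ be a nonempty bounded set of positive semidefinite $m\times m$ matrices. Its closed convex hull contains a matrix $\Sigma$ such that every $G\in\mathcal G$ satisfies $\operatorname{range}G\subseteq\operatorname{range}\Sigma$ and $\operatorname{tr}(\Sigma^+G)\le m$.*

*Proof.* Restrict to the sum of the ranges, which has some dimension $m'\le m$. Let $\Sigma$ maximize the determinant on the closed convex hull. The derivative of $\log\det((1-\tau)\Sigma+\tau G)$ at $\tau=0$ is $\operatorname{tr}(\Sigma^{-1}G)-m'$, and it is nonpositive. ∎

**Lemma 3.** *Let $f$ be a Borel matrix function on $(\mathbb R/\mathbb Z)^r\times[0,1]^l$ with $\|f\|_F\le1$. Let $Q$ be uniform in $[0,\kappa]^{r\times l}$, and put $f_Q(v)=\int_{[0,1]^l}f(v+Qz,z)\,dz$. Then the Fourier coefficients of $f_Q$ satisfy*
$$\mathbb E_Q\sum_{\nu\in\mathbb Z^r}|\nu|_\infty^l\,\|\widehat{f_Q}(\nu)\|_F^2\le\kappa^{-l}.$$

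*Proof.* Let $\widehat f(\nu,z)$ be the Fourier coefficient in the first variable. Then
$$\widehat{f_Q}(\nu)=\int_{[0,1]^l}\widehat f(\nu,z)\,e^{2\pi i(Q^\top\nu)\cdot z}\,dz.$$
For $\nu\ne0$, the random vector $Q^\top\nu$ has density at most $(\kappa|\nu|_\infty)^{-l}$. Plancherel's theorem in $z$ gives
$$\mathbb E_Q\|\widehat{f_Q}(\nu)\|_F^2\le(\kappa|\nu|_\infty)^{-l}\int\|\widehat f(\nu,z)\|_F^2\,dz.$$
Multiply by $|\nu|_\infty^l$, sum over $\nu$, and use Parseval's identity. ∎

**Lemma 4.** *Let $\rho:\mathbb R/\mathbb Z\to[-1,1]$ be a ratio of real trigonometric polynomials of degree at most $T\ge1$, with a nonvanishing denominator. For $\lambda>0$, the set where $|\rho''|>\lambda^2$ has measure $O(T/\lambda)$.*

*Proof.* The numerators of $\rho'$ and $\rho''$ have degree $O(T)$, so the circle splits into $O(T)$ arcs on which both $\rho$ and $\rho'$ are monotone. On each arc, the set where $|\rho'|>\lambda$ has measure at most $2/\lambda$. The set where $|\rho'|\le\lambda$ and $|\rho''|>\lambda^2$ has measure at most $2\lambda/\lambda^2$. ∎

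### B.2 Linearization in the Channel Variables

**Lemma 5.** *Suppose that an $m^{-130}$-factorization of size $m$ exists, with $m$ large. Then there are*

- *a Borel set $\Omega\subseteq[0,1]^2$ whose complement has measure $O(1/m)$,*
- *a bounded Borel family of complex-linear maps $L_p:\mathbb C^3\to\mathbb C^{m\times m}$ with $L_p=0$ for $p\notin\Omega$, and*
- *real positive semidefinite $m\times m$ matrices $A_\Phi$, $\Phi\in\mathcal F_3$,*

*such that for all $p\in\Omega$, $\Phi\in\mathcal F_3$ and $w\in\mathbb C^3$,*
$$\|A_\Phi^{1/2}L_p(w)\|_F^2=\Phi(p)[w]+O(m^{-31})|w|^2.\tag{4}$$

*Proof.* Put $\beta=m^{-130}$, $\eta=\sqrt\beta=m^{-65}$ and $D=m^{12}$.

*Step 1: normalization.* The function $F(p)[y]$ is uniformly continuous on its compact domain and is at most 1. Round $F$ and $(p,y)$ to sufficiently fine finite nets. We may then assume that both families take finitely many values, that $B_{p,y}$ is Borel, and that (2) holds with error $2\beta$.

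Apply Lemma 2 to the matrices $A_F$. Replace $A_F$ by $(\Sigma^+)^{1/2}A_F(\Sigma^+)^{1/2}$ and $B_{p,y}$ by $\Sigma^{1/2}B_{p,y}\Sigma^{1/2}$. The inner products are unchanged. Since $\Sigma$ is a convex combination of the original $A_F$, we now have
$$\operatorname{tr}A_F\le m,\qquad\operatorname{tr}B_{p,y}\le3.$$

*Step 2: averaging.* Identify $\mathbb C^3$ with $\mathbb R^6$. For $v\in[0,1)^6$ and $z\in[0,1]^{28}$, the vector $y(v,z)=\frac16(1,v,z)\in\mathbb C^{32}$ has norm at most 1. Extend $B_{p,y(v,z)}$ periodically in $v$.

Choose $Q\in[0,\frac1{56}]^{6\times28}$ and $v_0\in[0,\frac14]^6$ independently and uniformly, and put
$$\bar B_p(v)=72\int_{[0,1]^{28}}B_{p,y(v+Qz,z)}\,dz\succeq0.$$
View $Q$ as a complex $3\times28$ matrix, and let $E=(-v_0,\ I_3,\ -Q)$. Then $\|E\|_2^2<2$, so $F=E^*\Phi E/2$ belongs to $\mathcal F_{32}$ for each $\Phi\in\mathcal F_3$. Define $A_\Phi=A_F$.

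If $v\in[0,\frac12)^6$, then $v+Qz\in[0,1)^6$ and $Ey(v+Qz,z)=(v-v_0)/6$. For such $v$,
$$\langle A_\Phi,\bar B_p(v)\rangle=\Phi(p)[v-v_0]+O(\beta).\tag{5}$$

Fix $p$. By Lemma 3 and Markov's inequality, with probability $1-O(m^{-2})$,
$$\sum_{\nu\in\mathbb Z^6}|\nu|_\infty^{28}\,\|\widehat{\bar B_p}(\nu)\|_F^2\le m^2.\tag{6}$$
Assume (6). The Cauchy–Schwarz inequality gives
$$\sum_{|\nu|_\infty>D}\|\widehat{\bar B_p}(\nu)\|_F\le C_0mD^{-11},\qquad\sum_\nu|\nu|_\infty^3\|\widehat{\bar B_p}(\nu)\|_F=O(m),$$
with an absolute constant $C_0$. In particular, $\bar B_p$ agrees almost everywhere with a continuous function. That function still satisfies (5), is positive semidefinite and has norm $O(1)$, and we use it from now on.

Let $P$ be the Fourier sum of $\bar B_p$ over $|\nu|_\infty\le D$, plus $C_0mD^{-11}I$. Then $P\succeq0$, $\|P\|_2=O(1)$, and the derivatives of $P$ of orders one to three have norm $O(m)$. Since $\operatorname{tr}A_\Phi\le m$ and $m^2D^{-11}=\beta$,
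$$\langle A_\Phi,P(v)\rangle=\Phi(p)[v-v_0]+O(\beta),\qquad v\in[0,\tfrac12)^6.\tag{7}$$
The polynomial $P$ depends on $p$ and $Q$, but not on $v_0$ or $\Phi$.

*Step 3: a regular point.* Put $X=(P+\eta I)^{-1}$ and $R=\eta X$, so that $0\preceq R\preceq I$. Let $\mathcal W\subset\mathbb R^6$ consist of the six basis vectors and the fifteen sums of two distinct basis vectors.

Along any line in a direction $w\in\mathcal W$, each entry of $R$ is bounded by 1 and is a ratio of trigonometric polynomials of degree at most $2mD$. Apply Lemma 4 with $\lambda=m^4D$, Fubini's theorem, and a union bound over the $21m^2$ pairs of a direction and an entry. With probability $1-O(1/m)$ over $v_0$,
$$\|\partial_w^2R(v_0)\|_2\le m\lambda^2=m^9D^2\qquad\text{for all }w\in\mathcal W.\tag{8}$$

Averaging over $p$, we can fix $Q$ and $v_0$ so that the set $\Omega$ of points satisfying (6) and (8) has complement of measure $O(1/m)$. This set does not depend on $\Phi$.

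*Step 4: differentiation.* Let $p\in\Omega$, $w\in\mathcal W$ and $A=A_\Phi$. Primes denote derivatives in the direction $w$, and matrices without an argument are evaluated at $v_0$.

By (7), the function $g(h)=\langle A,P(v_0+hw)\rangle$ equals $h^2\Phi(p)[w]+O(\beta)$ for $0\le h<\frac14$. Also $|g'''|=O(m^2)$. A forward second difference with step $h=m^{-40}$ gives
$$\langle A,P''\rangle=2\Phi(p)[w]+O(\beta h^{-2}+m^2h)=2\Phi(p)[w]+O(m^{-38}).\tag{9}$$

Differentiating the inverse twice gives
$$2P'XP'-P''=\eta^{-1}(P+\eta I)\,R''\,(P+\eta I).$$
By (7) at $v_0$, we have $\langle A,P^2\rangle\le\|P\|_2\langle A,P\rangle=O(\beta)$. Hence $\langle A,(P+\eta I)^2\rangle=O(m\beta)$, and (8) yields
$$|\langle A,2P'XP'-P''\rangle|=O(\eta^{-1}\cdot m^9D^2\cdot m\beta)=O(m^{-31}).\tag{10}$$

Define the real-linear map $L^\circ_p(w)=(\partial_wP)X^{1/2}$, which takes values in real matrices. By (9) and (10),
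$$\|A^{1/2}L^\circ_p(w)\|_F^2=\Phi(p)[w]+O(m^{-31})|w|^2$$
for $w\in\mathcal W$. The coefficients of a real quadratic form on $\mathbb R^6$ are fixed linear combinations of its values on $\mathcal W$, so the estimate holds for all $w$.

Finally, put $L_p(w)=(L_p^\circ(w)-iL_p^\circ(iw))/\sqrt2$ for $p\in\Omega$, and $L_p=0$ otherwise. These maps are complex-linear and bounded uniformly in $p$. Since $A$ is real and $\Phi(p)[iw]=\Phi(p)[w]$, they satisfy (4). ∎

### B.3 The Test Polynomial

For real $\xi,q$, define a Hermitian form on $\mathbb C^3$ by
$$\Psi(\xi,q)[w]=|w_1|^2+|qw_1+w_2+\xi w_3|^2+|w_3-\xi w_2|^2+2\operatorname{Im}(\bar w_1w_2).$$
Its matrix has total degree two in $(\xi,q)$. Put $e=(1,0,0)$ and $f(\xi)=(0,1,\xi)/(1+\xi^2)$, so that $|f(\xi)|\le1$.

**Lemma 6.** *The form $\Psi(\xi,q)$ is positive semidefinite, and for $\alpha,\gamma\in\mathbb C$,*
$$\Psi(\xi,q)[\alpha e+\gamma f(\xi)]=|\alpha|^2+|q\alpha+\gamma|^2+\frac{2\operatorname{Im}(\bar\alpha\gamma)}{1+\xi^2}.\tag{11}$$

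*Proof.* Put $u_1=qw_1+w_2+\xi w_3$ and $u_2=w_3-\xi w_2$. Then $u_1-\xi u_2=qw_1+(1+\xi^2)w_2$. Since $q$ is real,
$$2|\operatorname{Im}(\bar w_1w_2)|=\frac{2|\operatorname{Im}(\bar w_1(u_1-\xi u_2))|}{1+\xi^2}\le2|w_1|\sqrt{|u_1|^2+|u_2|^2}\le|w_1|^2+|u_1|^2+|u_2|^2.$$
This proves positivity. Formula (11) follows by substitution. ∎

### B.4 Comparison of Two Parallel Lines

We now derive a contradiction from Lemma 5. Put
$$N=224m^2,\qquad\delta=m^{-10},\qquad\sigma=m^{-12}.$$
The index $t$ runs over $\{0,\dots,N-1\}$. Define
$$G(p)=L_p(e),\qquad M_t(p)=L_p\big(f(Nx_1-t)\big),\qquad\varphi_t(x)=\frac1{1+(Nx-t)^2}.$$

*Step 1: choice of the lines.* For each $t$, apply Lemma 2 to $\{M_t(p)M_t(p)^*:p\in[0,1]^2\}$ to obtain $\Sigma_t$. Put $\widetilde M_t=(\Sigma_t^+)^{1/2}M_t$. Then $M_t=\Sigma_t^{1/2}\widetilde M_t$ and $\|\widetilde M_t(p)\|_F^2\le m$. Since $\Sigma_t$ lies in the closed convex hull, every matrix $Y$ with $m$ columns satisfies
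$$\|Y\Sigma_t^{1/2}\|_F^2\le\sup_p\|YM_t(p)\|_F^2.\tag{12}$$

Stack the matrices $\widetilde M_t$ vertically into $\widetilde M(p)\in\mathbb C^{Nm\times m}$, so that $\|\widetilde M\widetilde M^*\|_F\le Nm$. Reading the second coordinate modulo 1, put
$$\Gamma(a,b)=\int_0^1(\widetilde M\widetilde M^*)(x,ax+b)\,dx.$$
Apply Lemma 3 with $r=l=1$ and $\kappa=\frac14$, and use $|e^{2\pi i\nu\delta}-1|^2\le4\pi|\nu|\delta$. For $(a,b)$ uniform in $[0,\frac14]^2$, Parseval's identity gives
$$\mathbb E\,\|\Gamma(a,b+\delta)-\Gamma(a,b)\|_F^2=O(\delta N^2m^2)=O(m^{-4}).$$
The expected measure of $\{x\in[0,1]:(x,ax+b)\notin\Omega\}$ is $O(1/m)$. By Markov's inequality, we can fix $(a,b)$ for which this measure is $O(1/m)$ and
$$\Delta=\Gamma(a,b+\delta)-\Gamma(a,b)\quad\text{satisfies}\quad\|\Delta\|_F=O(m^{-2}).\tag{13}$$
Write $p_0(x)=(x,ax+b)$ and $p_1(x)=(x,ax+b+\delta)$ for $x\in[0,1]$. Both segments lie in the unit square.

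*Step 2: choice of the polynomials.* Put $q(p)=(x_2-ax_1-b)/\sigma$ and
$$\Phi_t(p)=c_0\sigma^2\,\Psi\big(Nx_1-t,\ q(p)\big).$$
Since $\sigma N\le1$, a sufficiently small absolute constant $c_0>0$ ensures $\Phi_t\in\mathcal F_3$. Let $Z_t=(c_0\sigma^2)^{-1/2}A_{\Phi_t}^{1/2}$. For $p\in\Omega$, estimate (4) becomes
$$\|Z_tL_p(w)\|_F^2=\Psi\big(Nx_1-t,q(p)\big)[w]+O(m^{-7})|w|^2.\tag{14}$$

By (11), $\Psi(\xi,q)[f(\xi)]=1$ for every $q$. Thus $\|Z_tM_t(p)\|_F^2\le2$ on the whole square, including outside $\Omega$, where $M_t=0$. By (12), the block-diagonal matrix $S=\operatorname{diag}_t(Z_t\Sigma_t^{1/2})$ satisfies
$$\|S\|_2\le\sqrt2,\qquad\|S\|_F\le\sqrt{2N}=O(m).\tag{15}$$

Let $U(p)=S\widetilde M(p)$, which is the vertical stack of the matrices $Z_tM_t(p)$. Let $Z\in\mathbb C^{Nm\times m}$ be the vertical stack of the $Z_t$, and let $\Pi=I-ZZ^+$ be the orthogonal projector onto the complement of its range.

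*Step 3: the upper line.* On $p_1$ we have $q=\delta/\sigma=m^2$. By (11), $\Psi(\xi,q)[e-qf(\xi)]=1$. Therefore (14) gives
$$\|Z_t(G-m^2M_t)\|_F^2\le1+O(m^{-3})\le2$$
on this line. The bound is trivial outside $\Omega$. Since $\Pi Z=0$, we obtain
$$\int_0^1\|\Pi U(p_1(x))\|_F^2\,dx\le\frac{2N}{m^4}=O(m^{-2}).\tag{16}$$

*Step 4: the lower line.* The integral in (16) differs from the same integral over $p_0$ by $\operatorname{tr}(S^*\Pi S\Delta)$. By (13) and (15), this difference is at most $\|S\|_2\|S\|_F\|\Delta\|_F=O(1/m)$ in absolute value.

From now on, evaluate $G$, $M_t$ and $U$ at $p_0(x)$. Put $H(x)=Z^+U\in\mathbb C^{m\times m}$, which does not depend on $t$. Since $\Pi U=U-ZH$, we have shown that
$$\sum_t\int_0^1\|Z_t(M_t-H)\|_F^2\,dx=O(1/m).\tag{17}$$

On this line $q=0$. If $p_0(x)\in\Omega$, then (11) and (14) give $\|Z_tG\|_F^2\le2$ and
$$\|Z_t(G\pm iM_t)\|_F^2=2\pm2\varphi_t(x)+O(m^{-7}).$$
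Subtracting the two equalities yields
$$\varphi_t(x)=-\operatorname{Im}\operatorname{tr}(G^*Z_t^*Z_tM_t)+O(m^{-7}).$$

Replace $M_t$ by $H$, and define
$$\psi_t(x)=-\operatorname{Im}\operatorname{tr}(Z_t^*Z_t\,HG^*).$$
All the functions $\psi_t$ lie in the real space $\mathcal V\subset L^2[0,1]$ spanned by the real and imaginary parts of the entries of $HG^*$. Its dimension is at most $2m^2$. If $p_0(x)\in\Omega$, then
$$|\varphi_t(x)-\psi_t(x)|\le\sqrt2\,\|Z_t(M_t-H)\|_F+O(m^{-7}).$$
The remaining values of $x$ have measure $O(1/m)$, and there $\psi_t=0$. Also $\sum_t\varphi_t^2\le\sum_t\varphi_t\le1+\pi$ everywhere. Together with (17), these facts give
$$\sum_t\operatorname{dist}(\varphi_t,\mathcal V)^2=O(1/m).\tag{18}$$

*Step 5: dimension count.* We have $\varphi_t\ge\frac12$ on $[t/N,(t+1)/N]$, so $\sum_t\|\varphi_t\|_{L^2}^2\ge\frac14$. For any real $\psi$ of unit $L^2$ norm, the Cauchy–Schwarz inequality gives
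$$\sum_t\Big(\int\varphi_t\psi\Big)^2\le\sum_t\Big(\int\varphi_t\Big)\Big(\int\varphi_t\psi^2\Big)\le\frac{\pi(1+\pi)}N\le\frac{14}N.$$
Summing over an orthonormal basis of $\mathcal V$, we obtain
$$\sum_t\operatorname{dist}(\varphi_t,\mathcal V)^2\ge\frac14-\frac{28m^2}N=\frac18.$$
For large $m$ this contradicts (18), which proves Theorem 2. ∎
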